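# A conditional square-root threshold for input pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input pruning deletes dimensions from a codebook $Y\subset\mathbb R^n$ without merging two of its vectors. If $k<n$ dimensions suffice, a simple method deletes $\Omega(\min\{n,(n/k)^2\})$ dimensions in time polynomial in $n$ and $|Y|$. We prove that the exponent 2 is optimal under the promise $k\le n^{1-\alpha}$, for every $0<\alpha<1/2$ and even for binary codebooks. The assumption is that for no $\delta>0$ can satisfiability with $N$ variables and clauses of length $N^\delta$ be decided in time $2^{O(N^{1-\delta})}$. Under this assumption one cannot delete even $n^{1-\varepsilon}$ dimensions when all but $n^{1/2+\varepsilon}$ are redundant. The hard codebooks have superpolynomially many vectors, which is unavoidable.

## 1. Introduction

Neural gas and related methods represent data by a finite codebook. A minimal requirement for pruning input dimensions is that the codebook vectors stay distinct. Hammer and Villmann [8] proved that the number of dimensions needed for this cannot be approximated within any constant factor unless P=NP.

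The task is also known as the test set or distinct vectors problem [1, 3]. In terms of the number $m$ of vectors it is well understood: the ratio $1+\ln m$ is achievable [1], and the ratio $(1-\varepsilon)\ln m$ is NP-hard [1, 2]. Less is known in terms of the dimension $n$, the quantity which pruning is meant to reduce. The closest result is due to Nelson [13]. Translated from set cover, it excludes a ratio $2^{\log^{1-o(1)}n}$ unless satisfiability has subexponential algorithms, and Nelson conjectured polynomial hardness. The recent parameterized lower bounds [5, 12] give nearly logarithmic ratios.

A bound on the ratio does not rule out useful pruning. Even a polynomial lower bound would be compatible with a method which deletes 99% of the inputs of every highly redundant codebook. So how many dimensions can actually be deleted? Suppose that $n^{1-\alpha}$ dimensions suffice. We obtain the following answer for polynomial time.

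- For $\alpha>1/2$, all but a vanishing fraction can be deleted.
- For $0<\alpha<1/2$, one can delete $\Omega(n^{2\alpha})$ dimensions. Under the assumption in the abstract, one cannot delete $n^{2\alpha+\varepsilon}$.

The lower bound is our main result. It extends to a tight trade-off for larger running times. As a by-product, under the same assumption, the constant of [8] becomes $n^{1/2-\varepsilon}$. The assumption counts only variables and permits superpolynomially many clauses. We therefore cannot start from the PCP theorem, whose proofs are at least as long as the formula, and we give a direct reduction.

## 2. Codebooks, hitting sets, and satisfiability

Let $Y\subset\mathbb R^n$ consist of $m\ge2$ vectors, and let $Y_I$ be its projection to the dimensions $I\subset[n]=\{1,\dots,n\}$. We call $I$ *separating* if $|Y_I|=|Y|$, and write $\mathrm{opt}(Y)$ for the least size of such a set. An algorithm *prunes $r$ dimensions* if it outputs a separating set of size at most $n-r$. Algorithms are deterministic, and $\log$ has base 2.

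A *hitting set* of a family of sets meets each member of the family. The following is a binary version of the reduction in [8].

**Lemma 1** *Let $U_1,\dots,U_M\subset[n_1]$ be nonempty, let $k$ be the least size of a hitting set, and let $e=\lceil\log M\rceil$. One can construct in polynomial time a codebook $Y\subset\{0,1\}^{e+n_1}$ with $2M$ vectors and $k\le\mathrm{opt}(Y)\le k+e$.*

**Proof:** Choose distinct $c_i\in\{0,1\}^e$ and take the vectors $(c_i,0)$ and $(c_i,1_{U_i})$. Separating these two requires an element of $U_i$. A hitting set together with the first $e$ dimensions is separating. □

**Assumption:** The *width* of a CNF formula is the length of its longest clause. Clauses, and literals within a clause, are not repeated. For $0<\sigma\le1$ consider the statement

> $H(\sigma)$: There is no $\delta>0$ such that satisfiability of formulas with $N$ variables and width at most $N^\delta$ can be decided in time $2^{O(N^{\sigma-\delta})}$.

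$H(1)$ follows from the hypothesis of Stearns and Hunt [15] that satisfiability has power index 1. It also follows if, for every $\delta>0$, cliques of size $q$ in graphs with $M$ vertices cannot be detected in time $2^{q^{1-\delta}+\mathrm{polylog}\,M}$. Indeed, that problem is expressed by a formula with $q\lceil\log M\rceil$ variables and width $2\lceil\log M\rceil$, and polylogarithmic $q$ can be treated by exhaustive search. Moreover, $H(\sigma)$ holds for some $\sigma>0$ unless NP is contained in $\mathrm{SUBEXP}=\bigcap_{a>0}\mathrm{DTIME}(2^{L^a})$, where $L$ is the input length.

We do not assume the exponential time hypothesis, a refutation of which has been announced (see [12]). A running time of $2^{o(N)}$ does not by itself contradict $H(1)$.

**Tools:** We use two published theorems.

*Low degree test* [14]. Let $p>2\Delta+2$ be prime and $g:\mathbb F_p^d\to\mathbb F_p$. Polynomials of total degree at most $\Delta$ satisfy
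$$\sum_{\tau=0}^{\Delta+1}(-1)^\tau\binom{\Delta+1}{\tau}g(x+\tau v)=0\tag{1}$$
for all $x,v$. Conversely, suppose that (1) fails with probability $\zeta\le 1/(2(\Delta+2)^2)$ for uniform $x,v$. Then $g$ differs from such a polynomial on at most a fraction $2\zeta$ of the points.

*Dispersers* [6]. For every $0<\mu<1$ there is a constant $c>0$ with the following property. Let $b\ge q\ge2$ and $1\le r\le(1-\mu)q$ be integers, and let $0<\zeta<1/2$. In time polynomial in $2^b/\zeta$ one can construct a bipartite graph with $2^b$ left vertices, $2^r$ right vertices, and left degree at most $(b/\zeta)^c$, in which any $2^q$ left vertices together are adjacent to at least $(1-\zeta)2^r$ right vertices. This is the graph of the extractor of [6], with its output truncated to $r$ bits.

## 3. Pruning methods and their limits

We start with what can be done. The method combines greedy covering [10] with the partitioning technique of [7]. The ratio $O(\sqrt n)$ is known for set cover; to our knowledge it appears in the revised version of [13].

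**Theorem 1** *Let $k=\mathrm{opt}(Y)<n$. In polynomial time one can find a separating set which has size at most $3k\sqrt n$ and prunes at least $\frac1{96}\min\{n,(n/k)^2\}$ dimensions.*

**Proof:** Put $s=\lceil\log m\rceil$. We try all values of $k$ and output the smallest separating set found by the following procedures.

Greedy covering of the pairs of vectors gives size at most $k(1+2\ln m)\le3ks$. Next, split $[n]$ into at most $s$ parts of size at most $\lceil n/s\rceil$ and test all unions of parts. This gives size at most $k\lceil n/s\rceil$. One of these two bounds is at most $3k\sqrt n$.

If $k>n/2$, it suffices for the second claim to prune a single dimension. Otherwise form $2k$ disjoint parts of size $\lfloor n/2k\rfloor\ge n/4k$. At least $k$ of them avoid a fixed optimal set. For an integer $b\ge1$, distribute the parts among $\lceil 2k/b\rceil$ groups of at most $b$ parts. Some group contains at least $\min\{k,b/4\}$ parts which avoid the optimal set. By testing all subsets of each group we prune at least
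$$\min\{n/4,\ bn/16k\}\tag{2}$$
dimensions, in time $2^b\,\mathrm{poly}(n,m)$.

If $3ks\le n/2$, the greedy solution prunes $n/2$ dimensions. If not, then $s>n/6k$, and (2) with $b=s$ proves the claim. □

Suppose $\mathrm{opt}(Y)\le n^{1-\alpha}$ and $\alpha+\beta<1$. By (2), time $2^{O(n^\beta)}m^{O(1)}$ suffices to prune $\Omega(n^{\alpha+\beta})$ dimensions. If $\lceil\log m\rceil\le n^\alpha/6$, the greedy method prunes half of them. Under $H(1)$, our main theorem matches both exponents.

**Theorem 2** *Assume $H(\sigma)$. Let $0<\alpha\le\beta$ and $\varepsilon>0$, put $\theta=\alpha+\beta/\sigma$, and suppose $\theta+\varepsilon<1$. No algorithm with running time $2^{O(n^\beta)}m^{O(1)}$ distinguishes*
$$\mathrm{opt}(Y)\le n^{1-\alpha}\qquad\text{from}\qquad\mathrm{opt}(Y)>n-n^{\theta+\varepsilon},$$
*even for $Y\subset\{0,1\}^n$ with $\log m\le n^{\alpha+\varepsilon}$.*

The proof rests on the following reduction, which is established in Section 4.

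**Proposition 1** *For every $0<\gamma<1$ there is an integer $d$ such that the following holds for large $N$, with $\kappa=N^\gamma$. Let $\varphi$ be a formula with $N$ variables and width at most $N^{1/d}$, and let $W\le N$ be a power of two. In time $2^{\kappa W}$ one can construct a set $Z$ with $N\le|Z|\le\kappa NW$ and a family $\mathcal C$ of nonempty subsets of $Z$, each of size at most $\kappa W$, such that:*

1. *If $\varphi$ is satisfiable, $\mathcal C$ has a hitting set of size at most $\kappa|Z|/W$.*
2. *If $\varphi$ is unsatisfiable, $\mathcal C$ has no hitting set of size at most $|Z|/\kappa$.*

**Proof of Theorem 2:** We amplify this gap with a disperser, an idea which goes back to [16]. By slightly increasing $\alpha,\beta$ and decreasing $\sigma,\varepsilon$, we may assume that all four are rational. Let $\mu=\varepsilon/10$, let $c$ be the disperser constant for $\mu$, and choose a rational $\gamma>0$ with $(2c+2)\gamma\le\sigma\mu/2$.

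Let $\varphi$ be as in Proposition 1. Choose powers of two $n_1=2^b$ and $W$ with
$$N=\Theta\big(n_1^{\beta/\sigma+3\mu}\big),\qquad W=\Theta\big(n_1^{\alpha+\sigma\mu}\big).$$
For large $N$ we have $W\le N\le n_1$. The proposition yields $(Z,\mathcal C)$ with $|Z|\le n_1^{\theta+5\mu}$.

Take the disperser with left side $[n_1]$ and parameters $r=\lceil\log|Z|\rceil$, $q=\lceil r/(1-\mu)\rceil$, and $\zeta=1/4\kappa$. Since $\theta+6\mu<1$, we have $2^q=O(n_1^{\theta+6\mu})$ and $q\le b$. The left degree is at most $\kappa^{2c}$.

Regard $Z$ as a subset of the right side. Delete all edges which end outside $Z$ or at an element of degree more than $2\kappa^{2c+1}n_1/|Z|$. There are at most $|Z|/2\kappa$ elements of such degree, and $\zeta2^r\le|Z|/2\kappa$. Hence the neighborhood of any $2^q$ left vertices now misses at most $|Z|/\kappa$ elements of $Z$.

Let $\mathcal U$ consist of all $U\subset[n_1]$ with $|U|\le\kappa W$ whose neighborhood contains a member of $\mathcal C$.

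Suppose $\varphi$ is satisfiable. The neighbors of a smallest hitting set of $\mathcal C$ hit $\mathcal U$. Their number is at most
$$2\kappa^{2c+2}n_1/W=O\big(n_1^{1-\alpha-\sigma\mu/2}\big).$$

Suppose $\varphi$ is unsatisfiable, and consider any $2^q$ left vertices. The complement of their neighborhood is too small to hit $\mathcal C$, so the neighborhood contains some $S\in\mathcal C$. Choosing one neighbor for each element of $S$, we find a member of $\mathcal U$ among these vertices. Thus every hitting set of $\mathcal U$ has more than $n_1-2^q$ elements.

In particular, if $\mathcal U$ is empty then $\varphi$ is satisfiable. Otherwise apply Lemma 1 to $\mathcal U$. From $|\mathcal U|\le(n_1+1)^{\kappa W}$ we get $e\le n_1^{\alpha+2\sigma\mu}$, and $\alpha+2\sigma\mu<1-\alpha$. So the codebook has dimension $n=n_1+e\le2n_1$ and satisfies $\log m\le n^{\alpha+\varepsilon}$. In the satisfiable case $\mathrm{opt}(Y)\le n^{1-\alpha}$. In the unsatisfiable case $\mathrm{opt}(Y)>n-e-2^q>n-n^{\theta+\varepsilon}$.

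The construction and the supposed algorithm together take time
$$2^{O(n_1^{\beta+2\sigma\mu})}=2^{O(N^a)},\qquad a=\sigma\cdot\frac{\beta+2\sigma\mu}{\beta+3\sigma\mu}<\sigma .$$
This contradicts $H(\sigma)$ with $\delta=\min\{1/d,\sigma-a\}$. □

**Corollary 1** *Let $0<\varepsilon<1/2$. The following holds for polynomial time algorithms, even on binary codebooks.*

1. *Under $H(1)$, for each $0<\alpha<1/2$, no algorithm prunes $n^{2\alpha+\varepsilon}$ dimensions whenever $\mathrm{opt}(Y)\le n^{1-\alpha}$.*
2. *Under $H(1)$, no algorithm prunes $n^{1-\varepsilon}$ dimensions whenever $\mathrm{opt}(Y)\le n^{1/2+\varepsilon}$, and none achieves the approximation ratio $n^{1/2-\varepsilon}$.*
3. *Unless $\mathrm{NP}\subset\mathrm{SUBEXP}$, there is $\alpha>0$ such that no algorithm prunes $n^\varepsilon$ dimensions whenever $\mathrm{opt}(Y)\le n^{1-\alpha}$.*

**Proof:** An algorithm which prunes $n^{\theta+\varepsilon}$ dimensions under the promise distinguishes the two cases of Theorem 2, because its output can be checked. We always take $\beta=\alpha$.

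For 1, decrease $\varepsilon$ until $2\alpha+\varepsilon<1$. For the first claim of 2, take $\alpha=1/2-\varepsilon$. The ratio $n^{1/2-\varepsilon}$ would prune $n-o(n)$ dimensions whenever $\mathrm{opt}(Y)\le n^{1/2+\varepsilon/2}$, contrary to the first claim for $\varepsilon/2$. For 3, choose $\sigma$ such that $H(\sigma)$ holds, let $\alpha+\alpha/\sigma=\varepsilon/2$, and use Theorem 2 with $\varepsilon/2$. □

Our assumptions are stronger than P≠NP, but statement 1 itself implies a strong lower bound for satisfiability. Suppose that CNF formulas with $N$ variables and length $L$ could be decided in time $2^{O(N^{1-\delta})}L^{O(1)}$. The search within a group in Theorem 1 is a satisfiability problem with one variable per part, at most one clause per pair of vectors, and a counting circuit with $O(b)$ auxiliary variables. We could then take $b=\lfloor s^{1/(1-\delta)}\rfloor$ in (2) and prune $\Omega(\min\{n,(n/k)^{2+\delta}\})$ dimensions in polynomial time.

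## 4. The reduction

We now prove Proposition 1. Assignments are encoded by polynomials, and polynomials by small subsets of $Z$. The family $\mathcal C$ lists the small sets which can be certified to meet the encoding of every satisfying assignment. This use of enumeration is close to [5, 12]. Reference [12] also combines list recovery with a separate violated constraint for each remaining candidate.

A set of small density in $Z$ will leave about $W$ candidate polynomials. Reading one value of a polynomial costs about $W$ elements, so refuting the candidates one by one would cost about $W^2$. To lower the total to about $W$, we arrange $Z$ in matrices of different shapes. The rows are selected by information which has already been read, and most candidates can then be treated with short rows.

**Parameters:** Fix an integer $d\ge17/\gamma$. Put
$$B=\lceil N^{1/d}\rceil,\qquad \Delta=dB,\qquad t=7\lceil\log N\rceil,\qquad \eta=\frac1{24\,d\,t^d}.$$
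Choose a prime $p$ with $Bt^{d+2}\le p\le2Bt^{d+2}$, and let $F=\mathbb F_p$. All estimates are for $N$ large in terms of $d$. In particular, every fixed power of $t$ is smaller than $p$, and
$$N\le p^d\le N\,\mathrm{polylog}\,N,\qquad t\Delta/p\le\eta,\qquad p^{16}\le\kappa .$$

Let $\mathcal P$ be the set of polynomials in $d$ variables over $F$ of total degree at most $\Delta$. Identify the variables of $\varphi$ with distinct points of $\{0,\dots,B-1\}^d$. A polynomial $f$ makes the variable $u$ true iff $f(u)\ne0$. By interpolation, every assignment arises from some $f\in\mathcal P$.

Let $\Omega=\{\tau z\mid\tau\in F,\ z\in\{0,\dots,t\}^d\}$, and let $\ell_i(x)$ be the line through $x\in F^d$ parallel to the $i$th axis. The *label* $f[x,i]$ is the tuple of univariate polynomials
$$\tau\mapsto f\big((x_1,\dots,x_{i-1},\tau,x_{i+1},\dots,x_d)+\omega\big),\qquad\omega\in\Omega .$$
It depends on $x$ only through $\ell_i(x)$, and it carries the same information as the restriction of $f$ to $\ell_i(x)+\Omega$. Put $f[x,0]=f[x,d]$. Let $\Lambda$ be the set of all $\Omega$-tuples of univariate polynomials of degree at most $\Delta$. Then $p|\Omega|\le p^3$ and $|\Lambda|\le2^{p^3}$.

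**Two lemmas:** The first lemma encodes labels by small sets.

**Lemma 2** *For every integer $K\ge1$ one can compute, in time $2^{O(K+p^3)}$, nonempty sets $\Phi_K(\lambda)\subset[K]$ for $\lambda\in\Lambda$, each of size at most $p^3$, with the following property. If $A\subset[K]$ and $|A|\le K/2$, then $\Phi_K(\lambda)\subset A$ holds for at most $K+1$ labels $\lambda$.*

**Proof:** Choose the sets one after another. Let $\nu(A)$ count the labels treated so far whose set lies in $A$, and consider $\sum_{|A|\le K/2}2^{\nu(A)}$. Initially this sum is at most $2^K$.

A set formed by $p^3$ independent uniform elements lies in a given $A$ with probability at most $1/|\Lambda|$. So exhaustive search finds a choice which multiplies the sum by at most $1+1/|\Lambda|$. At the end the sum is less than $2^{K+2}$. □

The second lemma shows that different polynomials rarely share a label. Its proof adapts the differential equation argument of Kalev and Ta-Shma [11] to several variables.

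**Lemma 3** *Let $\mathcal S\subset\mathcal P$ and $|\mathcal S|p^d<2^t$. There are sets $I_f\subset F^d$ for $f\in\mathcal S$, each of density at least $1-\eta$, with the following property. For every $x$, at most $t$ polynomials $f\in\mathcal S$ with $x\in I_f$ have the same restriction to $x+\Omega$.*

**Proof:** Work over the field $F(v)$ of rational functions in $v=(v_1,\dots,v_d)$, and let $\partial=\sum_i v_i\,\partial/\partial x_i$. For a multilinear polynomial $Q(y_0,\dots,y_{t-1})$ over this field, put
$$Q[f]=Q(f,\partial f,\dots,\partial^{t-1}f).$$
This polynomial in $x$ has degree at most $t\Delta<p$, and hence at most $p^d$ coefficients. They are linear in the $2^t$ coefficients of $Q$. So some $Q_0\ne0$ satisfies $Q_0[f]=0$ for all $f\in\mathcal S$.

As long as $Q_c$ is not constant, let $y_r$ be the variable of highest index in it, and write $Q_c=Q_{c+1}y_r+C$. Here $Q_{c+1}\neq0$ and $C$ involve only $y_0,\dots,y_{r-1}$. After at most $t$ steps we reach a nonzero constant. Therefore each $f\in\mathcal S$ can be assigned a *class* $c<t$ with $Q_c[f]=0\ne Q_{c+1}[f]$. Let $I_f$ be the set of points of $F^d$ where $Q_{c+1}[f]$ does not vanish. By the Schwartz–Zippel lemma its density is at least $1-t\Delta/p\ge1-\eta$.

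It remains to show that distinct $f,f'$ of the same class $c$ cannot agree on $x+\Omega$ if $x\in I_f$. Suppose they do. Write $f(x+z)-f'(x+z)=\sum_e u_e(z)$, with $u_e$ homogeneous of degree $e$. For $z\in\{0,\dots,t\}^d$ the polynomial $\sum_e\tau^eu_e(z)$ vanishes for all $\tau\in F$, so every $u_e(z)$ is zero. Hence $u_e=0$ for $e\le t$, and the least $e$ with $u_e\ne0$ satisfies $t<e<p$.

Substitute $x+\tau v$, which turns $\partial$ into $d/d\tau$. For $i<t$, the difference $\partial^if-\partial^if'$ then vanishes at $\tau=0$ to order exactly $e-i$. On the other hand,
$$0=Q_{c+1}[f]\,(\partial^rf-\partial^rf')+(Q_{c+1}[f]-Q_{c+1}[f'])\,\partial^rf'+(C[f]-C[f']).$$
The first term has order exactly $e-r$, since $x\in I_f$. The other terms have larger order, since $Q_{c+1}$ and $C$ involve only derivatives of order less than $r$. This is a contradiction. □

**Construction:** The set $Z$ is a disjoint union of *blocks* $(x,i,j)$, where $x\in F^d$, $1\le i\le d$, and $0\le j\le\log W$. Block $(x,i,j)$ is a matrix with $2^j$ rows and $W/2^j$ columns. Thus $N\le|Z|\le NW\,\mathrm{polylog}\,N$. For $f\in\mathcal P$, let $E(f)\subset Z$ consist, in each block $(x,i,j)$, of the rectangle
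$$\Phi_{2^j}\big(f[x,i-1]\big)\times\Phi_{W/2^j}\big(f[x,i]\big).$$

A nonempty set $S\subset Z$ with $|S|\le p^{12}W$ belongs to $\mathcal C$ iff there is a set $\Psi$ of at most $pW$ clauses of $\varphi$ such that
$$E(h)\cap S\neq\emptyset\quad\text{for every }h\in\mathcal P\text{ which satisfies }\Psi.\tag{3}$$

For given $S$ and $\Psi$, condition (3) concerns the values of $h$ at no more than $3p^{15}W$ points. We enumerate these values and test by linear algebra whether they extend to a member of $\mathcal P$. There are at most $(2N+1)^p$ clauses, so we can also enumerate all $S$ and $\Psi$. The total time is $2^{O(p^{15}W\log N)}\le2^{\kappa W}$.

If $f$ satisfies $\varphi$, then $E(f)$ hits $\mathcal C$ and has size at most $p^6|Z|/W$. This proves statement 1.

For statement 2, let $\varphi$ be unsatisfiable and fix $X\subset Z$ with $|X|\le p^{-9}|Z|$. We construct $S\in\mathcal C$ disjoint from $X$.

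**Lists and candidates:** A point $x$ is *light* if $X$ contains at most a quarter of each block $(x,i,j)$. The other points have density at most $4d(1+\log W)p^{-9}\le p^{-8}$.

A row is *sparse* if $X$ contains at most half of it. The *list* of a sparse row of length $K$ consists of the labels $\lambda$ for which all entries of this row in the columns $\Phi_K(\lambda)$ lie in $X$. By Lemma 2 it has at most $K+1$ members.

To *open* a sparse row means to add its entries outside $X$ to $S$. A polynomial $h\in\mathcal P$ *survives* if $E(h)\cap S=\emptyset$. By the definition of $E$ we have:

> $(*)$ If $h$ survives and an opened row of block $(x,i,j)$ belongs to $\Phi_{2^j}(h[x,i-1])$, then $h[x,i]$ is in the list of that row.

For $j=0$ there is only one row. It always belongs to $\Phi_1(h[x,i-1])$, and it is sparse if $x$ is light.

Call $f\in\mathcal P$ a *candidate* if, for at least half of all points $x$, the point $x$ is light and $f[x,1]$ is in the list of block $(x,1,0)$. The set $\mathcal F$ of candidates satisfies
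$$|\mathcal F|\le4t(W+1).\tag{4}$$
Otherwise apply Lemma 3 to $4t(W+1)+1$ candidates. For each of them, at least a quarter of all points are as in the definition and also lie in $I_f$. Each point serves at most $t(W+1)$ of these candidates, which is a contradiction. By (4), Lemma 3 applies to $\mathcal F$ itself, and we fix the resulting sets $I_f$.

**Grids:** We recover values from a small grid, as in the list decoding of tensor codes [4, 9]. A *grid* is a product $G=J_1\times\dots\times J_d$, where each $J_i$ is a sequence of $t$ elements of $F$. In a random grid these elements are independent and uniform.

Consider all univariate polynomials which are components of a label in some list, or of a label of some candidate. There are at most $|\Omega|(2|Z|+|\mathcal F|dp^{d-1})\le N^3$ of them. A grid is *faithful* if, for every $i$, any two of these polynomials which agree on $J_i$ are equal. A random grid fails to be faithful with probability at most $dN^6(\Delta/p)^t\le d/N$.

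The *hybrids* of a point $x$ are the at most $dt^d$ points
$$z^{i,y}=(x_1,\dots,x_{i-1},y_i,\dots,y_d),\qquad 1\le i\le d,\ y\in G.$$
For random $x$ and $G$, each hybrid is uniformly distributed. We use the following incidences.

- The points of $\ell_i(z^{i,y})$ with $i$th coordinate in $J_i$ are again of the form $z^{i,y'}$.
- We have $z^{1,y}\in G$, and $\ell_{i-1}(z^{i,y})=\ell_{i-1}(z^{i-1,y})$ for $i>1$.
- The line $\ell_d(z^{d,y})$ contains $x$.

**Reduction to the candidates:** The next lemma uses only blocks with $j=0$.

**Lemma 4** *Let $P\subset F^d$ and $|P|\le p^3$. One can open rows of total length at most $6p^{11}W$ such that every surviving polynomial agrees on $P$ with some candidate.*

**Proof:** Call $x$ *readable* if all its hybrids are light. For a random grid, the expected density of unreadable points is at most $dt^dp^{-8}$. By Markov's inequality we can fix a faithful grid $G$ for which this density is at most $p^{-7}$. To *read* a readable point $x$, open the row of each block $(z^{i,y},i,0)$. The total length of these rows is at most $pW$.

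Suppose that $h,h'$ agree on $G$ and both survive the reading of $x$. Then they agree on all lines $\ell_i(z^{i,y})$, by induction on $i$. Indeed, their restrictions to such a line are components of listed labels by $(*)$, they agree on $J_i$, and $G$ is faithful. Hence $h(x)=h'(x)$.

So for every $a\in F^G$ there is a function $g_a:F^d\to F$ with the following property: if $h|_G=a$ and $h$ survives the reading of $x$, then $h(x)=g_a(x)$. Values which are not determined in this way are set to zero.

A *probe* chooses uniform $x,v\in F^d$ and considers the points
$$x+\tau v\ \ (0\le\tau\le\Delta+1),\qquad x+(\tau,0,\dots,0)+\omega\ \ (\tau\in F,\ \omega\in\Omega),$$
$$u+\tau v\ \ (u\in P,\ 1\le\tau\le\Delta+1).$$
These are at most $2p^4$ points, each uniformly distributed. The probe reads those which are readable, and opens block $(x,1,0)$ if $x$ is light. It opens rows of total length at most $3p^5W$.

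Say that the probe *settles* $a$ if every $h$ with $h|_G=a$ which survives it agrees on $P$ with a candidate. We claim that each $a$ is settled with probability at least $p^{-5}/2$.

Suppose first that $g_a$ violates (1) with probability more than $p^{-5}$. With probability at least $p^{-5}-(\Delta+2)p^{-7}\ge p^{-5}/2$, equation (1) is violated and all its points are readable. In this case no $h$ with $h|_G=a$ survives.

Otherwise $g_a$ differs from some $f\in\mathcal P$ on a set of density at most $2p^{-5}$. With probability at least
$$1-2p^4(2p^{-5}+p^{-7})-p^{-8}\ge3/4,$$
the point $x$ is light, and all points of the probe are readable and satisfy $g_a=f$. In this event a survivor $h$ with $h|_G=a$ agrees with $f$ at all these points. Interpolation in $\tau$ gives $h(u)=f(u)$ for all $u\in P$, and moreover $h[x,1]=f[x,1]$.

If $f$ is a candidate, this event settles $a$. If $f$ is not a candidate, then with probability at least $1/4$ the event occurs and $f[x,1]$ is missing from the list of block $(x,1,0)$. By $(*)$ there is then no such survivor. This proves the claim.

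After $2p^6$ independent probes, a given $a$ is unsettled with probability at most $\exp(-p)$. There are at most $p^{t^d}<\exp(p)$ choices of $a$. So some sequence of $2p^6$ probes settles all of them. □

**Short rows for most candidates:** Let $f\in\mathcal F$. Call $x$ *$j$-good* for $f$ if $x$ is light and, for every $i$, the set $\Phi_{2^j}(f[x,i-1])$ contains a sparse row of block $(x,i,j)$. Call $f$ *$j$-expensive* if the light points of $I_f$ which are not $j$-good have density more than $\eta$ in $F^d$. No candidate is $0$-expensive. Let $j(f)$ be the largest $j\le\log W$ for which $f$ is not $j$-expensive.

Fix a light point $x$. In each block $(x,i,j)$, at most half of the rows are not sparse. By Lemma 2, at most $2^j+1$ labels $\lambda$ have no sparse row in $\Phi_{2^j}(\lambda)$. The label $f[x,i-1]$ determines $f$ on $x+\Omega$. By Lemma 3, there are thus at most $dt(2^j+1)$ candidates $f$ such that $x\in I_f$ and $x$ is not $j$-good for $f$. Averaging over $x$ shows that at most $dt(2^j+1)/\eta$ candidates are $j$-expensive.

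A candidate with $j(f)=j<\log W$ is $(j+1)$-expensive. So there are at most $3dt2^j/\eta$ such candidates. By (4), the same bound holds for $j=\log W$. Therefore
$$\sum_{f\in\mathcal F}\frac W{2^{j(f)}}\le(1+\log W)\,\frac{3dt}{\eta}\,W\le pW.\tag{5}$$

The points which are not $j(f)$-good for $f$ have density at most $p^{-8}+2\eta\le3\eta$. Given a grid, call $x$ *reachable* for $f$ if all its hybrids are $j(f)$-good. For a random grid, the expected density of unreachable points is at most $3\eta dt^d=1/8$. So with probability at least $1/2$ the grid is faithful and at least half of all points are reachable for $f$. We then say that the grid *suits* $f$.

For any set of candidates, some grid suits at least half of them. Since $|\mathcal F|<2^t$, there are at most $t$ grids such that each candidate is suited by one of them. Let $P$ be the union, over these grids, of the sets
$$(F\times J_2\times\dots\times J_d)+\Omega .$$
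Then $|P|\le p^3$. We open the rows given by Lemma 4 for this set $P$.

**Refutation of the candidates:** Fix $f\in\mathcal F$ and one of the chosen grids which suits it. To *confirm* a reachable point $x$, do the following for each hybrid $z=z^{i,y}$ with $i\ge2$: open one sparse row of block $(z,i,j(f))$ which belongs to $\Phi_{2^{j(f)}}(f[z,i-1])$. These rows have total length at most $dt^dW/2^{j(f)}$.

We claim that a survivor $h$ which agrees with $f$ on $P$ then satisfies $h(x)=f(x)$. We show by induction on $i$ that $h[z^{i,y},i]=f[z^{i,y},i]$ for all $y$. For $i=1$ this holds by the choice of $P$.

Let $i\ge2$ and $z=z^{i,y}$. The induction hypothesis gives $h[z,i-1]=f[z,i-1]$. By $(*)$, the label $h[z,i]$ is therefore in the list of the opened row. Letting $y_i$ range over $J_i$, the induction hypothesis also shows that corresponding components of $h[z,i]$ and $f[z,i]$ agree on $J_i$. The grid is faithful, so the two labels are equal. The case $i=d$ proves the claim.

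Since $\varphi$ is unsatisfiable, $f$ violates some clause $C_f$. Let $u$ be a variable of $C_f$. The lines through $u$, in all directions, partition $F^d\setminus\{u\}$, and at least half of all points are reachable. So one of these lines contains at least $(p-1)/3>\Delta$ reachable points. We confirm $\Delta+1$ of them, and we do so for every variable $u$ of $C_f$. By interpolation, a survivor which agrees with $f$ on $P$ agrees with $f$ on all variables of $C_f$. Hence it violates $C_f$.

Carry this out for all candidates. By (5), the rows opened for confirmations have total length at most
$$N^{1/d}(\Delta+1)\,dt^d\cdot pW\le p^3W .$$
Finally add one element of $Z\setminus X$, so that $S$ is certainly nonempty. Then $S\cap X=\emptyset$ and $|S|\le6p^{11}W+p^3W+1\le p^{12}W$.

Put $\Psi=\{C_f\mid f\in\mathcal F\}$. By (4), $|\Psi|\le pW$. Every survivor agrees on $P$ with a candidate and therefore violates a clause of $\Psi$. This is condition (3). Thus $S\in\mathcal C$, and $X$ is not a hitting set. As $p^9\le\kappa$, Proposition 1 follows. □

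## 5. Conclusions

Under $H(1)$, input pruning in polynomial time has a threshold at $\sqrt n$ necessary dimensions. If $n^{1/2-\varepsilon}$ dimensions suffice, almost all inputs can be removed. If only the promise of $n^{1/2+\varepsilon}$ is given, no method is guaranteed to remove any fixed fraction. For $\mathrm{opt}(Y)\le n^{1-\alpha}$ with $0<\alpha<1/2$, the optimal exponent for the number of pruned dimensions is $2\alpha$. It is attained by greedy selection combined with exhaustive search in small groups.

These are worst case statements about very large codebooks. The factors $n^{o(1)}$ remain undetermined. It is also open whether the lower bound is equivalent to a statement about satisfiability. It follows from the hardness of formulas of width $N^\delta$, and it implies the hardness of formulas of unrestricted width.
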